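# How Many Residual Moments Does a Safe Post-Estimation Adjustment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-estimation adjustment shifts an estimated price sensitivity before the price is optimized. Albert, Biggs, Chen and Wang showed that a shift computed from the estimate and its standard error beats predict-then-optimize (PTO) by order $n^{-2}$, provided the two are asymptotically uncorrelated. Skewed noise violates this proviso. We determine how far the guarantee extends to unknown noise when the adjustment may use finitely many moments of the least squares residuals. We treat one unknown sensitivity, i.i.d. noise with all moments finite, and rewards with curvature constant $C<-2$, as in their pricing models. Call a rule *safe* if it loses at most $o(n^{-2})$ to PTO, locally uniformly over noise laws. With $2m-1$ or $2m$ moments, a safe rule can gain wherever the $m$-point Gauss quadrature of the one-observation estimate has a negative node. Where all nodes are positive, every measurable safe rule gains $o(n^{-2})$ on local average. In particular, the estimate and its standard error never suffice. At Gaussian noise with a large signal-to-noise ratio $\rho$ per observation, $\rho^2/2+O(\rho)$ moments are necessary and sufficient. Outside a discrete set of ratios, the last of these moments raises the attainable gain from zero to at least $1-o(1)$ times the plug-in gain.

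## 1 Introduction

A seller who follows predict-then-optimize (PTO) fits a demand model and then prices as though the fit were exact. With demand $a-\theta p$ and an estimate $\hat\theta$, the price is $a/(2\hat\theta)$ and the revenue is the surrogate reward

$$R_\theta(\hat\theta)=\frac{a^2}{2\hat\theta}-\frac{a^2\theta}{4\hat\theta^2}.$$

Albert et al. [1] improve on PTO by replacing $\hat\theta$ with $\hat\theta+4\,\mathrm{se}^2/\hat\theta$, where $\mathrm{se}$ is the standard error. This plug-in rule uses only standard regression output and requires no parametric model for the noise.

Its guarantee does require that $\hat\theta$ be asymptotically uncorrelated with the variance estimate (Assumption 3 in the full version of [1]). For least squares, this means that the noise has zero third moment. Otherwise the rule can do worse than PTO. A correction based on the sample skewness brings in the fourth moment, and a correction for that brings in the fifth. We ask whether this process can be stopped: can finitely many residual moments give an adjustment that helps under some noise laws and harms under none?

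The answer depends on whether those moments prove that a single observation can suggest a sensitivity of the wrong sign. Under the assumptions of Section 2.1, and with gains measured at order $n^{-2}$, our contributions are:

1. We construct a safe *quadrature adjustment* from $2m-1$ moments. It gains whenever those moments provide such a proof.
2. We prove a matching lower bound, in local average, for all measurable safe rules that use at most $2m$ moments. The case $m=1$ covers every function of the estimate and its standard error.
3. We find the exact range of safe adjustment sizes and show that the quadrature guarantee cannot be raised.
4. At Gaussian noise we identify the number of moments needed. For large signal-to-noise ratios, that number already recovers almost all of the plug-in gain.

### 1.1 Related Work

The closest work is [1], from which we take the surrogate reward, the curvature condition and the plug-in rule. Gotoh, Kim and Lim [4] obtain $n^{-2}$ gains over sample average approximation from robust or optimistic perturbations, whose correct sign depends on the population; see also [2]. Lam and Wang [6] show that a broad class of perturbations gives at most second-order gains without side information. These results concern the order of the gain and its value at a given population. We ask what a rule must observe to obtain a gain without losing at other populations.

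Our analysis builds on second-order admissibility and minimaxity [3, 8], including the theory for means of exponential families [7]. The differential inequality method goes back to Hodges and Lehmann [5]. Levit [9] used one-parameter subfamilies for nonparametric second-order bounds. The quadrature facts we use are classical [10]. To our knowledge, the reduction of moment-based rules to Gauss quadratures, the resulting threshold and the rule that attains it are new.

## 2 A Framework for Safe Adjustment

### 2.1 Setup and Assumptions

**Assumption 1** *We observe $d_i=a-\theta p_i+\epsilon_i$, $i\le n$, with $a$ known and $\theta>0$. The errors are i.i.d., with mean zero and all moments finite. The prices are deterministic and lie in a compact subset of $(0,\infty)$. They satisfy $n^{-1}\sum p_i\to\bar p$ and $n^{-1}\sum p_i^2\to\bar p^2/r$ for known $\bar p$ and $r$.*

**Assumption 2** *The reward $R_\theta(x)$ is Borel on $(0,\infty)^2$ and smooth near $x=\theta$. It has $w(\theta):=-R^{(2)}_\theta(\theta)/2>0$ and $R^{(3)}_\theta(\theta)/R^{(2)}_\theta(\theta)=C/\theta$ with $C<-2$. For each compact set of $\theta$ there is an $A$ such that the loss $\ell(\theta,x)=(R_\theta(\theta)-R_\theta(x))/w(\theta)$ satisfies*

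$$A^{-1}\min\{(x-\theta)^2,1\}\le\ell(\theta,x)\le A(x+1/x)^A.$$

Assumption 2 covers linear demand ($C=-6$), log-linear demand ($C=-4$) and the power law $(a-\theta p)_+^\gamma$ ($C=-4-2/\gamma$). In the last two cases $d_i$ is transformed demand. Put $\beta=-C/2>1$.

Let $X=\theta-\epsilon/\bar p$ be the estimate that one observation at price $\bar p$ would give. Its law $F$ determines both $\theta$ and the noise law. Write $\mu_j$ and $\nu_j$ for its raw and central moments, and $y(F)=(\mu_1,\dots,\mu_k)$.

Let $\hat\theta=\sum p_i(a-d_i)/\sum p_i^2$, with residuals $\hat\epsilon_i$. Set $\hat\nu_0=1$, $\hat\nu_1=0$, and $\hat\nu_l=n^{-1}\sum(-\hat\epsilon_i/\bar p)^l$ for $l\ge2$. We estimate $y(F)$ by the vector $Y_n$ with entries

$$Y_{n,j}=\sum_{l=0}^j\binom jl\hat\theta^{\,j-l}\hat\nu_l,\qquad j=1,\dots,k.$$

Knowing $Y_n$ is the same as knowing $\hat\theta$ and the residual moments of orders $2,\dots,k$.

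A *rule of order $k$* is any sequence of Borel maps $\pi_n:\mathbb R^k\to(0,\infty)$. Let $[\cdot]_n$ denote clipping to $[1/n,n]$, which keeps the expected reward of PTO finite. The normalized gain of the rule is

$$G_n(F)=\frac{n^2}{r^2w(\theta)}\Big(\mathbb E[R_\theta(\pi_n(Y_n))]-\mathbb E[R_\theta([\hat\theta]_n)]\Big).$$

Let $\mathcal M_k$ be the open set of $y\in\mathbb R^k$ for which $y_1>0$ and the Hankel matrix $(y_{i+j})_{0\le i,j\le\lfloor k/2\rfloor}$ is positive definite, where $y_0=1$. We also write $\theta$ for the coordinate $y_1$. A class $\mathcal F$ of laws is *$k$-regular* if each absolute moment is bounded over $\mathcal F$ and the vectors $y(F)$ lie in a compact subset of $\mathcal M_k$.

**Definition 1** *A rule of order $k$ is safe if $\liminf_n\inf_{F\in\mathcal F}G_n(F)\ge0$ for every $k$-regular class $\mathcal F$.*

A safe rule remains safe when regarded as a rule of higher order. The uniformity excludes Hodges-type rules that hide their losses on sets moving with $n$.

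### 2.2 Smooth Adjustments

For a vector $V$, define

$$\mathcal L_Vu=-u^2-2V\cdot\nabla u+\frac{2\beta V_1}{\theta}u=-u^2-2\theta^\beta\,V\cdot\nabla(\theta^{-\beta}u).\tag{1}$$

Let $V(F)$ have entries $V_j=\mathrm{Cov}(X,X^j)=\mu_{j+1}-\mu_1\mu_j$ for $j\le k$.

**Proposition 1 (Gain of a Smooth Adjustment)** *Suppose Assumptions 1 and 2 hold. Let $u\in C^1(\mathcal M_k)$, extended by zero, and let $\pi_n(y)=[y_1+ru(y)/n]_n$. Then $G_n(F)\to\mathcal L_{V(F)}u\,(y(F))$, uniformly on $k$-regular classes.*

The plug-in rule of [1] has $u=(\beta+1)\nu_2/\theta$. Its limiting gain is therefore

$$\frac{(\beta+1)^2\nu_2^2}{\theta^2}-\frac{2(\beta+1)\nu_3}{\theta}.\tag{2}$$

The first term is the gain found in [1], in our normalization. For linear demand, (2) is negative when $\theta\nu_3>2\nu_2^2$, which holds for every lognormal $F$. In general, the gain of a rule of order $k$ depends on $\mu_{k+1}$, which the rule does not see.

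### 2.3 The Quadrature Adjustment

Each $y\in\mathcal M_{2m-1}$ is the moment vector of a unique $m$-point law

$$Q=\sum_{i=1}^m q_i\delta_{x_i},\qquad x_1<\dots<x_m,\quad q_i>0.$$

This law is the Gauss quadrature of $y$ [10, §3.4]. Its nodes and weights give smooth coordinates on $\mathcal M_{2m-1}$. If $y=y(F)$, then $F$ and $Q$ agree on polynomials of degree at most $2m-1$, so

$$x_1=\min_{P\ne0,\ \deg P<m}\frac{\mathbb E[XP(X)^2]}{\mathbb E[P(X)^2]}.\tag{3}$$

Thus $x_1<0$ means that the moments certify $\Pr(X<0)>0$. For $m=2$ the condition reads $\mu_1\mu_3<\mu_2^2$.

Let $K(t)=\log\sum_i q_ie^{tx_i}$. When $x_1<0$, define

$$S=\int_{-\infty}^0K'(t)_+^\beta\,dt,\qquad g_m=\frac{\theta^\beta}{S}.\tag{4}$$

When $x_1\ge0$, put $g_m=0$. With the Gaussian $K'(t)=\theta+\nu_2t$ in place of the quadrature's, formula (4) gives $(\beta+1)\nu_2/\theta$, which is the plug-in rule.

Fix any $\delta>0$. Choose a nonincreasing $C^1$ function $\chi$ that equals $1$ on $(-\infty,-\delta]$, is positive on $(-\delta,0)$, and vanishes on $[0,\infty)$.

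**Proposition 2 (Quadrature Adjustment)** *Suppose Assumptions 1 and 2 hold, $m\ge2$ and $0\le\lambda\le2$. The function $u=\lambda\chi(x_1)g_m$ is $C^1$ and defines a safe rule of order $2m-1$. For every $F$ with at least $m$ support points,*

$$\lim_nG_n(F)\ge\lambda\chi(x_1)\big(2-\lambda\chi(x_1)\big)g_m^2.$$

We call the rule with $\lambda=1$ the *quadrature adjustment*. Its gain is positive whenever $x_1<0$, and is at least $g_m^2$ whenever $x_1\le-\delta$. The unseen moment $\mu_{2m}$ can only help this rule. Hence the worst law consistent with the observed moments is the quadrature itself.

### 2.4 The Lower Bound

An arbitrary rule may be superefficient at isolated laws, so we average over small perturbations. Let $\xi\sim F$ have at least $2m$ support points. The first $2m$ moments of

$$\xi+\sum_{j=0}^{2m-1}c_j\xi^j$$

have the invertible Jacobian $(i\,\mathbb E\xi^{i+j-1})$ at $c=0$. So each $y$ in a small ball $U\subset\mathcal M_{2m}$ around $y(F)$ is the moment vector of such a perturbation, with $c$ smooth in $y$. Call its law $F_y$. The *local family* $(F_y)_{y\in U}$ is $2m$-regular.

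A rule *gains nothing around $F$* if $\int_U|G_n(F_y)|\,dy\to0$ for all sufficiently small $U$. For the rules of Proposition 1, this implies $G_n(F)\to0$ by continuity.

We measure the size of an arbitrary adjustment by

$$u_n(y)=\frac nr\max\{-1,\min\{1,\pi_n(y)-y_1\}\}.$$

**Proposition 3 (Lower Bound for All Rules)** *Suppose Assumptions 1 and 2 hold and $m\ge1$. Every safe rule of order at most $2m$ has the following properties.*

*(a) It gains nothing around any $F$ that has at least $2m$ support points and whose $m$-point quadrature has $x_1>0$.*

*(b) The sequence $u_n$ is bounded in $L^2_{\rm loc}(\mathcal M_{2m})$. Every weak limit point $u$ is independent of $y_{2m}$ and satisfies $0\le u\le2g_m$ almost everywhere.*

*(c) Let $\Gamma\ge g_m^2$ be continuous on $\mathcal O=\{y\in\mathcal M_{2m-1}:x_1<-\delta\}$. Suppose $\liminf_n\inf_{\mathcal F}(G_n-\Gamma)\ge0$ for every $2m$-regular class whose first $2m-1$ moments lie in a compact subset of $\mathcal O$. Then $\Gamma=g_m^2$.*

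Proposition 2 shows that each part is sharp. It gives a gain whenever $x_1<0$, attains both ends of $[0,2g_m]$ on $\mathcal O$, and attains the guarantee $g_m^2$ there. The threshold $x_1=0$ does not depend on $C$.

For $m=1$ the only node is $\theta>0$. Hence **a safe function of the estimate and its standard error gains nothing around any nondegenerate noise law.** By (3), the same holds for safe rules of every finite order when $X$ is positive and has infinite support.

We leave the boundary case $x_1=0$ undecided. The lower bound concerns pooled residual moments. It does not cover other summaries of the data, or a seller who knows that the noise is symmetric.

## 3 A Gaussian Pricing Example

**Setup.** Let the noise be $N(0,\sigma_\epsilon^2)$, and suppose the seller does not know this and wants a safe rule. Put $\sigma=\sigma_\epsilon/\bar p$ and $\rho=\theta/\sigma$. By (2), the plug-in rule gains $G^{\rm plug}=(\beta+1)^2\sigma^4/\theta^2$ here, although it is not safe. Let $z_m$ be the largest zero of the probabilists' Hermite polynomial $He_m$.

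**Proposition 4 (Gaussian Threshold)** *Suppose Assumptions 1 and 2 hold and $\rho\notin\{z_1,z_2,\dots\}$. Let $m^*=\min\{m:z_m>\rho\}$ and $k^*=2m^*-1$. Then*

$$\frac{\rho^2}2+1<k^*<\frac{(\rho+\pi)^2}{2}+3.$$

*Every safe rule of order less than $k^*$ gains nothing around $F=N(\theta,\sigma^2)$. The quadrature adjustment of order $k^*$, with any $\delta\le\sigma(z_{m^*}-\rho)$, satisfies*

$$\lim_nG_n(F)\ge\left(1+\frac{\beta(\beta+1)\log(9+9\rho)}{\rho^2}\right)^{-2}G^{\rm plug}.\tag{5}$$

**Results.** The table lists the thresholds $z_m$ for several orders.

| Order of the rule | 3 or 4 | 5 or 6 | 7 or 8 | 9 or 10 | 19 or 20 |
|---|---|---|---|---|---|
| A safe gain is possible for $\rho$ below | 1 | 1.73 | 2.33 | 2.86 | 4.86 |

1. **Skewness and kurtosis help only with noisy data.** They give no safe gain once $\rho>1$.
2. **Many moments may be needed.** Take the scenario $a=60$, $\theta=3$, $\sigma_\epsilon^2=10$ from [1], and suppose past prices average the optimal price $10$. Then $\rho^2=90$, and 46 moments are not enough.
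3. **The transition is abrupt.** As $\rho\to\infty$, order $k^*-1$ gains nothing, while order $k^*$ secures at least a fraction $1-O(\rho^{-2}\log\rho)$ of the plug-in gain.

## Appendix A: Proofs

Throughout, $\tau=n^{-2/5}$ and $n$ is large. The positive constants $A$ and $c$ do not depend on $n$ and may change from line to line. Assumption 2 gives, locally uniformly in $\theta$,

$$\ell_x(\theta,\theta+e)=2e-2\beta e^2/\theta+O(|e|^3),\qquad \ell_{xx}(\theta,\theta+e)=2+O(|e|).\tag{6}$$

### A.1 Proof of Proposition 1

Let $Z=Y_n-y(F)$. We first show that, uniformly on regular classes and for every $\alpha\ge2$,

$$\mathbb EZ_1=0,\qquad\mathbb E|Z|^\alpha=O(n^{-\alpha/2}),\qquad\frac nr\,\mathbb E[Z_1Z]\to V(F).\tag{7}$$

Put $W_i=-\epsilon_i/\bar p$. Then $Z_1=n^{-1}\sum b_iW_i$, where $b_i=\bar pp_i/(n^{-1}\sum p_j^2)$. Both $n^{-1}\sum b_i$ and $n^{-1}\sum b_i^2$ tend to $r$. The scaled residuals are $W_i-Z_1p_i/\bar p$.

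By the binomial theorem, $Z$ is a polynomial in averages of the variables $W_i^l-\nu_l$ with bounded deterministic weights. The polynomial has bounded coefficients and no constant term. Rosenthal's inequality now gives the moment bound.

The linear part of $\hat\nu_l-\nu_l$ is $n^{-1}\sum(W_i^l-\nu_l)-(1+o(1))l\nu_{l-1}Z_1$ for $l\ge2$. Higher-degree terms contribute $O(n^{-1/2})$ to the last expression in (7). Hence

$$\frac nr\mathbb EZ_1^2\to\nu_2,\qquad\frac nr\mathbb E[Z_1(\hat\nu_l-\nu_l)]\to\nu_{l+1}-l\nu_{l-1}\nu_2.$$

The second formula also holds for $l=0,1$, where both sides vanish. Therefore

$$\frac nr\mathbb E[Z_1Z_j]\to j\mu_{j-1}\nu_2+\sum_l\binom jl\theta^{j-l}(\nu_{l+1}-l\nu_{l-1}\nu_2)=\mathbb E[(X-\theta)X^j],$$

which proves (7).

The event $|Z|>\tau$ has probability smaller than every power of $1/n$. The clipped losses grow at most polynomially in $n$, so this event is negligible. On its complement the clipping is inactive, and (6) gives

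$$\frac{n^2}{r^2}\big(\ell(\theta,\pi_n(Y_n))-\ell(\theta,\hat\theta)\big)=u(Y_n)^2+\frac{2n}{r}u(Y_n)\Big(Z_1-\frac{\beta Z_1^2}\theta\Big)+O(n\tau^3).$$

Substitute $u(Y_n)=u+\nabla u\cdot Z+o(|Z|)$, which holds uniformly, and take expectations using (7). The limit is $-\mathcal L_{V(F)}u$. ∎

### A.2 Proof of Proposition 2

**Smoothness.** Fix a compact subset of $\mathcal M_{2m-1}$. On it, the weights and the gaps between nodes are bounded below. For $t\le0$ this gives

$$0\le K'(t)-x_1\le Ae^{t/A},\qquad|\nabla_yK'(t)|\le A(1+|t|).$$

Where $x_1<0$ we thus have $K'(t)_+\le Ae^{t/A}$. Since $\beta>1$, differentiation under the integral shows that $S$ is $C^1$ there, with bounded gradient. Also $S\ge c$, because $K'(0)=\theta\ge c$ and $K''\le A$. So $g_m$ and $\nabla g_m$ stay bounded as $x_1\uparrow0$. Since $\chi(0)=\chi'(0)=0$, the function $u$ is $C^1$. Both $u$ and $\nabla u$ vanish where $x_1\ge0$.

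**Tilting.** Write $V^Q=V(Q)$. The flow $q_i\mapsto q_ie^{tx_i-K(t)}$ fixes the nodes and moves the moment vector with velocity $V^Q$. It translates the argument of $K'$ by $t$, so it changes $S$ into $\int_{-\infty}^t(K')_+^\beta$. Hence, where $x_1<0$,

$$V^Q\cdot\nabla x_1=0,\qquad V^Q\cdot\nabla S=\theta^\beta.\tag{8}$$

**The top moment.** Let $\partial=\partial/\partial y_{2m-1}$. For a fixed smooth $f$,

$$\partial\int f\,dQ=\sum_i\big((\partial q_i)f(x_i)+q_i(\partial x_i)f'(x_i)\big).$$

At a given point of $\mathcal M_{2m-1}$, the right side is unchanged if $f$ is replaced by the polynomial of degree at most $2m-1$ that matches $f$ and $f'$ at the nodes. For that polynomial, the left side is its coefficient of $x^{2m-1}$. By Rolle's theorem, this coefficient equals $f^{(2m-1)}(v)/(2m-1)!$ for some $v$.

Taking $f(x)=(x-x_1)\prod_{i>1}(x-x_i)^2$, with the nodes frozen, gives $\partial x_1>0$. Taking $f(x)=e^{tx}$ gives $\partial K(t)\le0$ for $t\le0$. Consequently

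$$I(v):=\sup_{t\le0}\{tv-K(t)\}=\int_{-\infty}^0(K'(t)-v)_+\,dt$$

is nondecreasing in $y_{2m-1}$. The identity $b_+^\beta=\beta(\beta-1)\int_0^\infty v^{\beta-2}(b-v)_+\,dv$ yields

$$S=\beta(\beta-1)\int_0^\theta v^{\beta-2}I(v)\,dv.\tag{9}$$

It follows that $\partial S\ge0$.

**Conclusion.** The vectors $V(F)$ and $V^Q$ differ only in their last entry. The difference is

$$\mu_{2m}(F)-\mu_{2m}(Q)=\mathbb E_F\prod_i(X-x_i)^2\ge0.$$

With (8), this gives $V(F)\cdot\nabla x_1\ge0$ and $V(F)\cdot\nabla S\ge\theta^\beta$. Therefore $V(F)\cdot\nabla(\chi/S)\le-\chi\theta^\beta/S^2$. Since $\theta^{-\beta}u=\lambda\chi/S$, formula (1) gives

$$\mathcal L_{V(F)}u\ge(2\lambda\chi-\lambda^2\chi^2)g_m^2\ge0.$$

Proposition 1 completes the proof. ∎

### A.3 Proof of Proposition 3

Regard the rule as having order $k=2m$. We first extend one direction of Proposition 1 to measurable rules.

**Lemma 1** *For a safe rule, $u_n$ is bounded in $L^2_{\rm loc}(\mathcal M_k)$. Suppose $u_n\rightharpoonup u$ along a subsequence. Then, for every local family and every nonnegative $\phi\in C_c^\infty(U)$, along that subsequence*

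$$\limsup_n\int\phi(y)G_n(F_y)\,dy\le\langle\mathcal L_Vu,\phi\rangle.$$

*Here $V(y)=V(F_y)$, and derivatives are taken in the sense of distributions.*

*Proof.* Generate the data for all $F_\eta$, $\eta\in U$, from the same sample $\xi_1,\dots,\xi_n$. Write $Y_n=\eta+Z(\eta)$. Multiply $Z$ by a fixed cutoff in $C_c^\infty(U)$ that equals $1$ near $\operatorname{supp}\phi$.

As in A.1, $Z$ is a polynomial without constant term in centered weighted averages of powers of the $\xi_i$. Its coefficients are smooth in $\eta$, with bounds uniform in $n$. Thus $N=\|Z\|_{C^2}$ satisfies $\mathbb EN^\alpha=O(n^{-\alpha/2})$. The event $\Omega=\{N\le\tau\}$ fails with probability smaller than every power of $1/n$.

*Change of variables.* On $\Omega$, the map $\eta\mapsto\eta+Z(\eta)$ is a diffeomorphism of $\mathbb R^k$. Let $\eta(y)$ be its inverse. Put $\omega(y)=\phi(\eta(y))\det\nabla\eta(y)$ on $\Omega$, and $\omega=0$ otherwise. Off $\Omega$, the rule's loss is nonnegative and the contribution of PTO's loss is negligible. Hence

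$$-\int\phi\,G_n\ge\frac{n^2}{r^2}\int\mathbb E\Big[\omega(y)\big\{\ell(\eta_1(y),\pi_n(y))-\ell(\eta_1(y),y_1)\big\}\Big]dy-o(1).$$

Define

$$P_n(y)=\mathbb E\,\omega(y),\qquad B_n(y)=\frac nr\,\mathbb E\big[\omega(y)\ell_x(\eta_1(y),y_1)\big].$$

Both are supported in a fixed compact subset of $U$.

Fix $\kappa\in(0,1)$. Choose $\delta_0\in(0,1)$ so that $\ell_{xx}(\theta,x)\ge2(1-\kappa)$ for $|x-\theta|\le2\delta_0$ and all $\theta$ in the relevant compact range. Let $D_n=\{y:|\pi_n(y)-y_1|\le\delta_0\}$. On $D_n$ we apply Taylor's theorem at $y_1$. Off $D_n$, the difference in braces is at least $c$ by Assumption 2, and $n^2/r^2\ge u_n^2$. This gives

$$-\int\phi\,G_n\ge\int_{D_n}\big((1-\kappa)P_nu_n^2+B_nu_n\big)+c\int_{D_n^c}P_nu_n^2-o(1).\tag{10}$$

*Limits of the coefficients.* On $\Omega$, with the right sides evaluated at $y$,

$$y_1-\eta_1(y)=Z_1-Z\cdot\nabla Z_1+O(N^3),\qquad\omega=\phi-\operatorname{div}(\phi Z)+O(N^2).$$

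By (6),

$$\omega\,\ell_x=2\phi Z_1-2\operatorname{div}(\phi Z_1Z)-2\beta\phi Z_1^2/y_1+O(N^3).$$

Near $\operatorname{supp}\phi$, the functions $(n/r)\mathbb E[Z_1Z]$ converge uniformly to $V$ by (7). They are bounded in $C^2$, so they also converge in $C^1$. Since $\mathbb EZ_1=0$, we obtain, uniformly,

$$P_n\to\phi,\qquad B_n\to B:=-2\operatorname{div}(\phi V)-2\beta\phi V_1/y_1.\tag{11}$$

*Boundedness.* Take $\phi=\psi^4$, where $\psi\ge0$ is a test function with Lipschitz constant $L$. We claim that $B_n^2\le AP_n$.

- If $\psi(y)\ge2L\tau$, then $\psi(\eta(y))$ is within a factor $2$ of $\psi(y)$ on $\Omega$. So $P_n\ge c\psi^4$. Also $\omega\ell_x=2\psi^4Z_1+O(\psi^3N^2)$ on $\Omega$, which gives $|B_n|\le A\psi^3$.
- If $\psi(y)<2L\tau$, then $P_n\le A\tau^4$ and $|B_n|\le An\tau P_n$. So $B_n^2\le An^2\tau^6P_n\le AP_n$.

By safety, the left side of (10) is at most $o(1)$. With $J_n=\int P_nu_n^2$, the claim and Cauchy–Schwarz give $cJ_n-A\sqrt{J_n}\le o(1)$. Thus $u_n$ is bounded in $L^2$ near every point where $\psi>0$. Every point of $\mathcal M_k$ is the center of a local family, by the moment construction at the start of Step 1 below. This proves local boundedness.

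*Passage to the limit.* Return to a general $\phi$. Off $D_n$ we have $|u_n|\ge n\delta_0/r$, so $u_n1_{D_n^c}\to0$ in $L^1_{\rm loc}$. Hence $u_n1_{D_n}\rightharpoonup u$. By (10), (11) and weak lower semicontinuity,

$$\liminf_n\Big(-\int\phi\,G_n\Big)\ge\int\big((1-\kappa)\phi u^2+Bu\big).$$

As $\kappa\to0$, the right side tends to $-\langle\mathcal L_Vu,\phi\rangle$. ∎

Now fix a weak limit point $u$. Safety and Lemma 1 give $\mathcal L_Vu\ge0$ on every local family.

**Step 1: the last even moment drops out.** Take $y^0\in\mathcal M_{2m}$ and append any real number as moment $2m+1$. Continue with sufficiently large even moments and arbitrary odd moments until the vector lies in $\mathcal M_{4m-1}$. Its quadrature has $2m$ atoms. So there is a local family centered at $y^0$ with any prescribed value of $V_{2m}(y^0)$.

The other entries $V_j=y_{j+1}-y_1y_j$ are the same for all families. Therefore

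$$\mathcal L_Vu=T-2V_{2m}\,\partial_{2m}u$$

for a single distribution $T$. Given a constant $b$, choose two families whose values of $V_{2m}$ lie on opposite sides of $b$ near $y^0$. A convex combination with smooth coefficients gives $T-2b\,\partial_{2m}u\ge0$ near $y^0$. Since $y^0$ is arbitrary, this holds on all of $\mathcal M_{2m}$. Letting $b\to\pm\infty$ shows that $\partial_{2m}u=0$, and so $T\ge0$.

**Step 2: reduction to quadratures.** Let $y'$ denote the first $2m-1$ coordinates, let $Q$ be their quadrature, and put $\Delta=y_{2m}-\mu_{2m}(Q)$. The last Hankel determinant is affine and increasing in $y_{2m}$, and it vanishes at $\Delta=0$. So $(y',\Delta)$ identifies $\mathcal M_{2m}$ with $\mathcal M_{2m-1}\times(0,\infty)$.

By Step 1, $u=u(y')$. Moreover $T=\mathcal L_{V^Q}u+\Delta T_1$ for a distribution $T_1$ in $y'$ alone. Testing against probability densities in $\Delta$ that concentrate near $0$ gives

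$$\mathcal L_{V^Q}u\ge0\quad\text{on }\mathcal M_{2m-1}.\tag{12}$$

Under the hypothesis of (c), Lemma 1 gives $T\ge\Gamma$ for $y'\in\mathcal O$. The same argument then gives $\mathcal L_{V^Q}u\ge\Gamma$ on $\mathcal O$.

If $m=1$, then $V^Q=0$, so (12) forces $u=0$. This proves (b) in that case, and (c) is vacuous.

**Step 3: proof of (b) for $m\ge2$.** Use as coordinates the nodes, the variable $t=\log(q_2/q_1)/(x_2-x_1)$, and the quantities $\log(q_i/q_1)-t(x_i-x_1)$ for $i\ge3$. Tilting changes only $t$, so $V^Q\cdot\nabla=\partial_t$. By Fubini's theorem, applied to a countable dense family of nonnegative test functions of $t$, (12) holds on almost every orbit. The set $\{x_1=0\}$ is null.

On an orbit, put $h=\theta^{-\beta}u$ and $ds=\theta^\beta dt$.

- If $x_1>0$, then $t$ ranges over $\mathbb R$ and $\theta\ge x_1$. So $s$ ranges over $\mathbb R$.
- If $x_1<0$, we may take $s=S$ by (8). It ranges over $(0,\infty)$ as $\theta$ increases from $0$ to $x_m$.

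By (1), inequality (12) becomes $h^2+2h'\le0$, where the derivative is in $s$. In particular $h$ has a nonincreasing version. Multiply by $\zeta^2$ for a smooth $\zeta$, and integrate by parts between continuity points $s_1<s_2$. Since $h^2\zeta^2-4h\zeta\zeta'\ge-4\zeta'^2$,

$$\big[h\zeta^2\big]_{s_1}^{s_2}\le2\int_{s_1}^{s_2}\zeta'^2\,ds.$$

Taking $\zeta$ affine, with value $0$ at one end and $1$ at the other, gives

$$h(s_1)\ge-\frac2{s_2-s_1},\qquad h(s_2)\le\frac2{s_2-s_1}.$$

In each inequality, let the other point tend to the end of the orbit. We get $h=0$ when $x_1>0$, and $0\le h\le2/S$ when $x_1<0$. This is (b).

**Step 4: proof of (a).** Take a local family with $U\subset\{x_1>0\}$. Every weak limit point of $u_n$ vanishes on $U$. Every subsequence has a weakly convergent subsequence, so Lemma 1 gives $\limsup_n\int\phi\,G_n\le0$ along the full sequence. The negative part of $G_n$ tends to zero uniformly by safety. Hence $\int\phi|G_n|\to0$. Choosing $\phi=1$ on a smaller ball proves (a).

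**Step 5: proof of (c).** The set $\mathcal O$ is a union of orbits. On almost every one, $h^2+2h'\le-\tilde\Gamma$, where $\tilde\Gamma=\theta^{-2\beta}\Gamma\ge s^{-2}$. Integration by parts as above gives $\int\tilde\Gamma\zeta^2\le4\int\zeta'^2$ for compactly supported $\zeta$.

We use the usual near-extremals for Hardy's inequality. Let $\zeta(s)=\sqrt s\,f(b^{-1}\log s)$, with $f\in C_c^\infty(\mathbb R)$ and $f(0)=1$. Then

$$\int_0^\infty(\tilde\Gamma-s^{-2})\zeta^2\,ds\le\frac4b\int f'^2.$$

Letting $b\to\infty$ and applying Fatou's lemma gives $\tilde\Gamma=s^{-2}$. So $\Gamma=g_m^2$ almost everywhere on $\mathcal O$, and hence everywhere by continuity. ∎

### A.4 Proof of Proposition 4

Both $g_m$ and $(\beta+1)\sigma^2/\theta$ scale linearly with $X$, so we may take $\sigma=1$ and $\theta=\rho$. The quadrature nodes of $N(\rho,1)$ are $\rho$ plus the zeros of $He_m$. Thus $x_1=\rho-z_m$. Since $z_1=0$, we have $m^*\ge2$. Proposition 3(a) with $m=m^*-1$ gives the statement about orders below $k^*$.

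**Location of the zeros.** The zeros of $He_m$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. So $z_m\le2\sqrt{m-1}$.

The function $f=e^{-x^2/4}He_m$ solves $f''+(m+\tfrac12-\tfrac{x^2}4)f=0$. The coefficient exceeds $1$ on $|x|\le2\sqrt{m-1}$. By Sturm comparison, every open subinterval of length $\pi$ in that range contains a zero. Hence $z_m\ge2\sqrt{m-1}-\pi$. Applying these bounds to $z_{m^*-1}<\rho<z_{m^*}$ gives the bounds on $k^*$.

**Size of the gain.** Let $m=m^*$. The Chebyshev–Markov–Stieltjes inequality [10, §3.41] states that $Q((-\infty,v])\ge F((-\infty,v])$ at every node $v$. Chernoff's bound gives $I(v)\le-\log Q((-\infty,v])$. The standard normal tail beyond $x\ge0$ is at least $e^{-x^2/2}/(\sqrt{2\pi}(1+x))$. So at every node $v\le\rho$,

$$I(v)\le H(v):=\frac{(\rho-v)^2}2+\log\big(\sqrt{2\pi}\,(1+\rho-v)\big).$$

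This also holds at $v=\rho$, where $I=0$.

These points begin at $x_1<0$ and are at most $\pi$ apart. Since $I$ is convex and $H''\le1$, we have $I\le H+\pi^2/8$ between them. As $\sqrt{2\pi}\,e^{\pi^2/8}<9$,

$$I(v)\le\frac{(\rho-v)^2}2+\log(9+9\rho)\qquad\text{for }0\le v\le\rho.$$

Substituting in (9) gives

$$S\le\frac{\rho^{\beta+1}}{\beta+1}+\beta\rho^{\beta-1}\log(9+9\rho).$$

By the choice of $\delta$, Proposition 2 gives $\lim_nG_n(F)\ge g_m^2=(\rho^\beta/S)^2$. Dividing by $G^{\rm plug}=(\beta+1)^2/\rho^2$ proves (5). ∎
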